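\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{Locality is the only obstruction to operator-algebra erasure codes\\
with carriers of unrestricted dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

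\begin{document}

\maketitle

\begin{abstract}
An erasure code distributes a quantum system over several carriers, and each set of carriers that might survive gives access to some algebra of logical observables. The no-cloning argument, in its general form, says that the algebras of disjoint sets must commute. Since the sets can overlap in complicated ways, one might expect further constraints, of the kind familiar from the quantum marginal problem. We show that there are none, provided that the logical system is finite-dimensional, the carriers may have any finite dimension, and an arbitrarily small failure probability is tolerated. Given finitely many sets, with algebras that commute whenever the sets are disjoint, we construct a code from which every set recovers its algebra exactly, apart from a heralded failure of arbitrarily small probability. If the commutation condition is violated, then some set fails with probability at least $1/2$. The theorem characterizes, up to closure, the families of states that can be decoded from overlapping sets of such carriers, and hence the optimal fidelity of entanglement generation under arbitrarily correlated erasures. Our carriers are very large, and we make no claim about rates. As a side result, we show that every finite-dimensional multipartite unitary can be implemented, up to a heralded failure of arbitrarily small probability, with shared entanglement and one round of messages that travel only from inputs to the outputs they influence.
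\end{abstract}

\section{Introduction}

The theory of quantum erasure codes has been tied to the no-cloning theorem from its beginning. The quantum erasure channel \cite{GBP97} acts on a density operator $\rho$ as
\begin{equation}
\cN_p(\rho)\equiv(1-p)\rho+p\proj{e}, \label{eq:erasure}
\end{equation}
where the flag $\ket{e}$ tells the receiver that the input was lost. Bennett, DiVincenzo, and Smolin determined its quantum capacity by observing that two disjoint sets of transmitted systems cannot both hold the same quantum data \cite{BDS97}. Shortly afterwards, building on the threshold schemes of \cite{CGL99}, Gottesman and Smith proved that this observation is the whole story for all-or-nothing recovery \cite{G00,S00}. That is, if any two sets in a given family intersect, then there is a code, on sufficiently large carriers, that can be decoded from each of them.

Much less is understood when a set of carriers holds only part of the encoded information. This is the situation of every code that operates above capacity. In their study of the strong converse for the erasure channel, Wilde and Winter pointed out that bounding the fidelity of such a code is related to the quantum marginal problem \cite{K04}, because all $2^n$ overlapping marginals of one state enter at once \cite{WW14}. They avoided this difficulty by averaging over the Haar measure, and obtained a strong converse for almost all codes, complementing the pretty strong converse of \cite{MW14}.

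The strong converse for all codes has since been proved, first for degradable and antidegradable channels \cite{KBKBW26} and then for all finite-dimensional channels \cite{CT26,BT26}. The second-order asymptotics of the erasure channel are also known for $p<1/2$ \cite{W26}. Other recent works bound the probabilities and fidelities of recovery for carriers of arbitrary dimension \cite{ALBSK26,AS26,CAS26}. It is notable that these dimension-independent bounds use very little about the marginals. They rest on the fact that decoders on disjoint sets can be run side by side. Accordingly, Alhejji et al.\ ask whether recovery probabilities obey any constraints beyond no-cloning \cite{ALBSK26}.

Thus, we are led to a more general question: which ways of distributing partial information over overlapping sets of carriers are possible at all? The natural language for partial information is that of operator-algebra error correction \cite{BKK07}, in which a set $S$ of carriers gives access to an algebra $\cA_S$ of logical observables. This covers classical data, subsystems, and subspaces, and it is the language in which holography is described as an erasure code \cite{ADH15,H17}. Here the no-cloning argument takes the form of \emph{locality}:
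\begin{equation}
S\cap T=\emptyset\quad\Longrightarrow\quad[\cA_S,\cA_T]=0. \label{eq:locality-intro}
\end{equation}
Condition (\ref{eq:locality-intro}) says nothing about sets that overlap, and it does not distinguish three sets with a common carrier from three sets that only meet in pairs.

In this paper, we prove that locality is nevertheless sufficient. For a finite-dimensional logical system, finitely many nonempty sets, and carriers of finite but unrestricted dimension, we establish the following dichotomy:
\begin{enumerate}
\item (Achievability) If (\ref{eq:locality-intro}) holds, then for every $\varepsilon>0$ there is a code such that each set $S$ recovers $\cA_S$ exactly, apart from a heralded failure of probability at most $\varepsilon$.
\item (Converse) If (\ref{eq:locality-intro}) does not hold, then for every code some set fails to recover its algebra with probability at least $1/2$.
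\end{enumerate}
The converse is elementary, and the content lies in the first statement. It yields an approximate version of the Gottesman--Smith theorem for arbitrary algebras. It also removes the tensor product structure from the marginal problem that arises in erasure coding: up to closure, a family of states can be decoded from overlapping sets of unrestricted carriers if and only if it has a finite-dimensional model in which decoders on disjoint sets commute. Consequently, every fidelity bound for erasure codes that holds for all carrier dimensions follows from this commutation and finite dimensionality alone.

We should be clear about what we do not prove. The dimension of our carriers grows as a tower of exponentials in the number of sets, so that we obtain no statement about communication rates. Also, the failure probability cannot be set to zero in general, as we show in the appendix.

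The closest earlier results are two special cases. One is the theorem of \cite{G00,S00}, in which every algebra is trivial or full. The other is nonlocal quantum computation \cite{V03,BK11}, which in our language is the case where the sets are the rows and columns of a full grid of carriers and the algebras are two tensor factorizations of the logical system. As in the protocol of Beigi and K\"onig \cite{BK11}, our main tool is port-based teleportation \cite{IH08,IH09}. The obstacle for general families is that the receiver in this protocol must be told which port to use, while most sets of carriers cannot be given this information. The new step is to let those sets act on the logical system through the unitary symmetry of the protocol, without ever learning the port.

The rest of the paper proceeds as follows. Section~\ref{sec:codes} defines recovery of an algebra and proves the converse. Section~\ref{sec:pbt} reviews the form of port-based teleportation that we need. Section~\ref{sec:main} proves our main result, and Section~\ref{sec:applications} applies it to secret sharing and to the erasure channel. The conclusion lists some open questions. The appendix contains a side result on implementing a unitary with messages that follow its causal structure.

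\section{Erasure codes for algebras of observables}
\label{sec:codes}

All Hilbert spaces in this paper are finite-dimensional. We write $\cL(H)$ for the linear operators on $H$ and $\|\cdot\|$ for the operator norm. An \emph{algebra on $H$} is a $*$-subalgebra $\cA\subseteq\cL(H)$ that contains the identity, and $\cA'$ denotes its commutant. We often suppress identity tensor factors.

A \emph{code} on $n$ carriers is an isometry
\begin{equation}
V:H\rightarrow A_1\otimes\cdots\otimes A_n .
\end{equation}
For $S\subseteq[n]\equiv\{1,\ldots,n\}$, let $A_S\equiv\bigotimes_{j\in S}A_j$. Since we build our codes in stages, we define recovery for a general isometry.

\begin{definition}\label{def:carry}
Let $V:H\rightarrow K$ be an isometry, and let $\cA$ and $\cB$ be algebras on $H$ and $K$, respectively. We say that $V$ \emph{carries $\cA$ into $\cB$ with probability $q$} if there is a $*$-homomorphism $\pi:\cA\rightarrow\cB$, not necessarily unital, such that the projection $P\equiv\pi(I)$ satisfies
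\begin{equation}
\pi(a)V=PVa\quad\text{for all }a\in\cA,\qquad\qquad V^\dagger PV=qI. \label{eq:carry}
\end{equation}
For a code $V$, the algebra $\cA$ is \emph{recoverable from $S$ with probability $q$} if $V$ carries $\cA$ into $\cL(A_S)$ with probability $q$.
\end{definition}

The interpretation is as follows. A receiver who holds $A_S$ performs the measurement $\{P,I-P\}$. He obtains the first outcome with probability $q$, whatever the logical state. In that case the code has been replaced by the isometry $\hat V\equiv PV/\sqrt q$, for which $\pi(a)\hat V=\hat Va$ for all $a\in\cA$. This is the usual condition for exact operator-algebra erasure correction \cite{BKK07,H17}. The second outcome is a failure of which he is aware. If $\cA=\cL(H)$, then he recovers the whole logical state perfectly with probability $q$. Note also that (\ref{eq:carry}) implies
\begin{equation}
V^\dagger\pi(a)V=q\,a. \label{eq:heisenberg}
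\end{equation}

We need three simple properties of this definition.

\begin{lemma}\label{lem:rules}
Let $V$ be an isometry.
\begin{enumerate}
\item If $V$ carries $\cA$ into $\cB$ with probability $q$, and an isometry $\tilde V$ carries $\cB$ into $\cC$ with probability $\tilde q$, then $\tilde VV$ carries $\cA$ into $\cC$ with probability $q\tilde q$.
\item If $V$ carries $\cA$ into $\cB$ with probability $q$, and $\cC$ is an algebra on another space, then $I\otimes V$ carries $\cC\otimes\cA$ into $\cC\otimes\cB$ with probability $q$.
\item If for every unitary $u\in\cA$ there is a unitary $\tilde u\in\cB$ with $\tilde uV=Vu$, then $V$ carries $\cA$ into $\cB$ with probability one.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, use the composition $\tilde\pi\circ\pi$ of the two homomorphisms. Its projection is $\tilde\pi(P)$, and
\begin{equation}
\tilde\pi(\pi(a))\tilde VV=\tilde P\tilde V\pi(a)V=\tilde P\tilde VPVa=\tilde\pi(P)\tilde VVa .
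\end{equation}
By (\ref{eq:heisenberg}), we have $V^\dagger\tilde V^\dagger\tilde\pi(P)\tilde VV=\tilde q\,V^\dagger PV=q\tilde qI$. For the second claim, use $\id\otimes\pi$.

For the third claim, note that $\tilde uV=Vu$ implies $\tilde u^\dagger V=Vu^\dagger$. Let $\cC\subseteq\cB$ be the algebra generated by the unitaries $\tilde u$. Every $c\in\cC$ then satisfies $cV=V\kappa(c)$, where $\kappa(c)\equiv V^\dagger cV\in\cA$. Hence $\kappa:\cC\rightarrow\cA$ is a $*$-homomorphism, and it is onto because $\cA$ is spanned by its unitaries. The kernel of $\kappa$ is an ideal of a finite-dimensional $C^*$-algebra, and so it is a direct summand. The restriction of $\kappa$ to the complementary summand is an isomorphism onto $\cA$. Its inverse $\pi$ satisfies $\pi(a)V=Va$, which gives (\ref{eq:carry}) with $q=1$.
\end{proof}

The no-cloning argument now reads as follows.

\begin{proposition}\label{prop:converse}
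Let $S$ and $T$ be disjoint. Suppose that, for some code, $\cA_S$ is recoverable from $S$ with probability $q_S$ and $\cA_T$ is recoverable from $T$ with probability $q_T$. If $q_S+q_T>1$, then $\cA_S$ and $\cA_T$ commute.
\end{proposition}

\begin{proof}
The ranges of the two homomorphisms $\pi_S$ and $\pi_T$ commute. For $a\in\cA_S$ and $b\in\cA_T$, we find that
\begin{equation}
\pi_S(a)\pi_T(b)V=\pi_S(a)P_TVb=P_T\pi_S(a)Vb=P_SP_TVab .
\end{equation}
By symmetry, the same operator is equal to $P_SP_TVba$, so that $P_SP_TV[a,b]=0$. Since $(I-P_S)(I-P_T)\geq0$, we have $V^\dagger P_SP_TV\geq(q_S+q_T-1)I$. Thus $P_SP_TV$ is injective, and $[a,b]=0$.
\end{proof}

\section{Covariant port-based teleportation}
\label{sec:pbt}

We now recall probabilistic port-based teleportation, which is due to Ishizaka and Hiroshima \cite{IH08,IH09} and was analyzed in all dimensions, by means of its unitary symmetry, in \cite{SSMH17}. We do not need the optimal success probability, and so we include a short construction that has the three properties we use.

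Let $H$ have dimension $D$. Let $X_0,\ldots,X_m$ and $Y_1,\ldots,Y_m$ be copies of $H$, and set $X\equiv X_0\cdots X_m$ and $Y\equiv Y_1\cdots Y_m$. The systems $Y_i$ are the \emph{ports}. With $\ket\Phi\equiv D^{-1/2}\sum_x\ket x\ket x$, define an isometry $J:H\rightarrow X\otimes Y$ by
\begin{equation}
J\ket\psi\equiv\ket\psi_{X_0}\otimes\ket\Phi_{X_1Y_1}\otimes\cdots\otimes\ket\Phi_{X_mY_m}.
\end{equation}
The unitary group of $H$ acts on $X$ through the representation
\begin{equation}
\Gamma(u)\equiv u\otimes\bar u^{\otimes m},
\end{equation}
where the bar denotes complex conjugation. Because $(\bar u\otimes u)\ket\Phi=\ket\Phi$, we have
\begin{equation}
\left(\Gamma(u)_X\otimes(u^{\otimes m})_Y\right)J=Ju. \label{eq:J-covariant}
\end{equation}

\begin{lemma}\label{lem:pbt}
For every $\varepsilon>0$, there exist $m$ and a positive operator-valued measure $\{E_0,E_1,\ldots,E_m\}$ on $X$ with the following properties:
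\begin{enumerate}
\item (Covariance) Every $E_i$ commutes with every $\Gamma(u)$.
\item (Exact teleportation) For $1\leq i\leq m$ and $a\in\cL(H)$, we have $a_{Y_i}\sqrt{E_i}\,J=\sqrt{E_i}\,Ja$.
\item (Success probability) $J^\dagger(I-E_0)J=sI$ for a number $s\geq1-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_1,\ldots,t_{D^2-1}$ be traceless Hermitian operators on $H$ with $\Tr\{t_rt_{r'}\}=\delta_{rr'}$. Define
\begin{equation}
T_r\equiv(t_r)_{X_0}-\sum_{i=1}^m(\bar t_r)_{X_i},\qquad\qquad C\equiv\sum_rT_r^2 ,
\end{equation}
and let $Q$ be the spectral projection of $C$ for the interval $[0,m^{3/2}]$. The operators $T_r$ are generators of the representation $\Gamma$. Conjugation by $\Gamma(u)$ mixes them by a real orthogonal matrix, so that $C$ and $Q$ commute with $\Gamma(u)$. Let $\Phi_i$ be the projection onto $\ket\Phi_{X_0X_i}$. It commutes with every $\Gamma(u)$, hence with every $T_r$, and hence with $Q$.

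From the expansion $\proj\Phi=D^{-2}I+D^{-1}\sum_rt_r\otimes\bar t_r$, we obtain
\begin{equation}
G\equiv\sum_{i=1}^m\Phi_i=\frac{m}{D^2}I+\frac1D\sum_r(t_r)_{X_0}\left[(t_r)_{X_0}-T_r\right].
\end{equation}
We have $\|t_r\|\leq1$ and $\|T_rQ\|^2\leq\|QCQ\|\leq m^{3/2}$. It follows that
\begin{equation}
\lambda_-Q\leq GQ\leq\lambda_+Q,\qquad\qquad\lambda_\pm\equiv\frac m{D^2}\pm D\left(1+m^{3/4}\right). \label{eq:G-bounds}
\end{equation}
Therefore the operators
\begin{equation}
E_i\equiv\frac{Q\Phi_i}{\lambda_+}\quad(1\leq i\leq m),\qquad\qquad E_0\equiv I-\frac{GQ}{\lambda_+}
\end{equation}
form a positive operator-valued measure, and they have the first property.

For $i\geq1$, the operator $Q\Phi_i$ is a projection, so that $\sqrt{E_i}=Q\Phi_i/\sqrt{\lambda_+}$. The second property then follows from the teleportation identity
\begin{equation}
\Phi_i\left(\ket\psi_{X_0}\otimes\ket\Phi_{X_iY_i}\right)=D^{-1}\ket\Phi_{X_0X_i}\otimes\ket\psi_{Y_i}
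\end{equation}
and the fact that $Q$ does not act on $Y$.

By covariance and (\ref{eq:J-covariant}), the operator $J^\dagger(I-E_0)J$ commutes with all unitaries on $H$, and so it is equal to $sI$ for some $s$. Taking the trace gives $s=\tau(GQ)/\lambda_+$, where $\tau$ is the normalized trace on $X$. Since the $t_r$ are traceless, $\tau(T_r^2)=(m+1)/D$, and thus $\tau(C)\leq(m+1)D$. For $m$ large enough that $\lambda_->0$, Markov's inequality and (\ref{eq:G-bounds}) give
\begin{equation}
s\geq\frac{\lambda_-}{\lambda_+}\,\tau(Q)\geq\frac{\lambda_-}{\lambda_+}\left(1-\frac{(m+1)D}{m^{3/2}}\right). \label{eq:s-bound}
\end{equation}
The right-hand side tends to one as $m\rightarrow\infty$.
\end{proof}

\section{Codes for all local families of algebras}
\label{sec:main}

Proposition~\ref{prop:converse} shows that locality is necessary if every set is to succeed with probability larger than $1/2$. In this section, we prove our main result, namely that locality suffices for every set to succeed with probability arbitrarily close to one.

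\begin{theorem}\label{thm:main}
Let $S_1,\ldots,S_N$ be nonempty subsets of $[n]$, and let $\cA_1,\ldots,\cA_N$ be algebras on a finite-dimensional Hilbert space $H$, such that $\cA_k$ and $\cA_l$ commute whenever $S_k\cap S_l=\emptyset$. Then for every $\varepsilon>0$, there exist finite-dimensional carriers $A_1,\ldots,A_n$ and a code $V:H\rightarrow A_1\otimes\cdots\otimes A_n$ such that each $\cA_k$ is recoverable from $S_k$ with a probability $q_k\geq1-\varepsilon$. Moreover, $q_k=1$ for every $k$ such that $S_k$ is disjoint from all of $S_1,\ldots,S_{k-1}$.
\end{theorem}

The idea is to serve one set at a time. We teleport the logical system coherently, and we store the port index in the carriers of $S_1$. The set $S_1$ can then undo the teleportation. A set that meets $S_1$ can read the index and use the right port. A set that is disjoint from $S_1$ can do neither. However, by (\ref{eq:J-covariant}), it can implement a logical unitary $u$ by applying $u$ to \emph{all} of the ports and $\Gamma(u)$ to $X$. Locality and covariance guarantee that $\Gamma(u)$ commutes with everything that $S_1$ needs to do on $X$. So we can split $X$ into a part for $S_1$ and a part for the other sets, and we are left with a problem of the same kind with one set fewer. The use of an invariant ancilla to move a group action between systems is familiar from work on reference frames and covariant codes \cite{KMP04,HNPS21}.

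\begin{proof}[Proof of Theorem~\ref{thm:main}]
We argue by induction on $N$, for all $H$ and all $\varepsilon\in(0,1)$ at once. For $N=1$, we place $H$ in any carrier of $S_1$ and take the other carriers to be one-dimensional. Now let $N\geq2$. Call an index $k\geq2$ \emph{near} if $S_k\cap S_1\neq\emptyset$, and \emph{far} otherwise.

\medskip\noindent\emph{Step 1: Splitting the sender's system.}
Choose $m$ and $\{E_i\}$ as in Lemma~\ref{lem:pbt}, with $s\geq1-\varepsilon/2$. Let $\cM$ be the algebra on $X$ generated by $E_0,\ldots,E_m$ and by the operators $a_{X_0}$ with $a\in\cA_1$. If $k$ is far, then
\begin{equation}
\Gamma(u)\in\cM'\qquad\text{for every unitary }u\in\cA_k. \label{eq:key}
\end{equation}
Indeed, $\Gamma(u)$ commutes with each $E_i$ by covariance, and it commutes with $a_{X_0}$ because $u$ commutes with $\cA_1$.

By the structure theorem for finite-dimensional algebras, there is a decomposition
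\begin{equation}
X=\bigoplus_\nu K_\nu\otimes K'_\nu,\qquad\cM=\bigoplus_\nu\cL(K_\nu)\otimes I,\qquad\cM'=\bigoplus_\nu I\otimes\cL(K'_\nu).
\end{equation}
Set $K\equiv\bigoplus_\nu K_\nu$ and $K'\equiv\bigoplus_\nu K'_\nu$, and let $\iota:X\rightarrow K\otimes K'$ be the natural inclusion. Acting block by block defines unital $*$-homomorphisms $\alpha:\cM\rightarrow\cL(K)$ and $\beta:\cM'\rightarrow\cL(K')$ such that
\begin{equation}
\alpha(x)\,\iota=\iota\,x\quad(x\in\cM),\qquad\qquad\beta(y)\,\iota=\iota\,y\quad(y\in\cM'). \label{eq:split}
\end{equation}

\medskip\noindent\emph{Step 2: The first stage of the code.}
For each $j\in S_1$, let $Z_j$ be a system with basis $\ket0,\ldots,\ket m$. Let $Z\equiv\bigotimes_{j\in S_1}Z_j$ and $\ket{\mathbf i}_Z\equiv\bigotimes_{j\in S_1}\ket i_{Z_j}$. Define
\begin{equation}
V_1\equiv\sum_{i=0}^m\left(\iota\sqrt{E_i}\,J\right)\otimes\ket{\mathbf i}_Z . \label{eq:V1}
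\end{equation}
Since $\sum_iE_i=I$, this is an isometry from $H$ to $K\otimes Z\otimes\tilde H$, where $\tilde H\equiv K'\otimes Y$.

For $k\geq2$, define an algebra on $\tilde H$ by
\begin{equation}
\tilde\cA_k\equiv\cB_k\otimes\cA_k^{\otimes m}.
\end{equation}
Here $\cA_k^{\otimes m}$ is the tensor product of one copy of $\cA_k$ for each port. The algebra $\cB_k$ on $K'$ consists of the scalars if $k$ is near. If $k$ is far, it is generated by the operators $\beta(\Gamma(u))$ for unitaries $u\in\cA_k$, which are defined thanks to (\ref{eq:key}).

The new family is again local. To see this, let $k,l\geq2$ and $S_k\cap S_l=\emptyset$. Then $\cA_k$ commutes with $\cA_l$, and so $\cA_k^{\otimes m}$ commutes with $\cA_l^{\otimes m}$. If one of $k$ and $l$ is near, then $\cB_k$ and $\cB_l$ commute trivially. If both are far, then they commute because $\Gamma$ and $\beta$ are multiplicative.

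\medskip\noindent\emph{Step 3: What the first stage achieves.}
There are three cases.

(a) \emph{$V_1$ carries $\cA_1$ into $\cL(K\otimes Z)$ with probability one.} Define
\begin{equation}
w\equiv\sum_{i=0}^m\alpha\left(\sqrt{E_i}\right)\otimes\ket{\mathbf i}_Z .
\end{equation}
This is an isometry from $K$ to $K\otimes Z$ because $\alpha$ is unital, and (\ref{eq:split}) gives $V_1=w\,\iota J$. The map $\pi(a)\equiv w\,\alpha(a_{X_0})\,w^\dagger$ is a $*$-homomorphism on $\cA_1$, and
\begin{equation}
\pi(a)V_1=w\,\alpha(a_{X_0})\,\iota J=w\,\iota\,a_{X_0}J=V_1a .
\end{equation}

(b) \emph{If $k$ is near and $j\in S_k\cap S_1$, then $V_1$ carries $\cA_k$ into $\cL(Z_j)\otimes\tilde\cA_k$ with probability $s$.} The map
\begin{equation}
\pi(a)\equiv\sum_{i=1}^m\proj i_{Z_j}\otimes a_{Y_i}
\end{equation}
is a $*$-homomorphism from $\cA_k$ to $\cL(Z_j)\otimes\tilde\cA_k$, and its projection is $P=I-\proj0_{Z_j}$. The second property in Lemma~\ref{lem:pbt} gives
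\begin{equation}
\pi(a)V_1=\sum_{i=1}^m\left(\iota\,a_{Y_i}\sqrt{E_i}\,J\right)\otimes\ket{\mathbf i}=\sum_{i=1}^m\left(\iota\sqrt{E_i}\,Ja\right)\otimes\ket{\mathbf i}=PV_1a,
\end{equation}
and the third gives $V_1^\dagger PV_1=J^\dagger(I-E_0)J=sI$.

(c) \emph{If $k$ is far, then $V_1$ carries $\cA_k$ into $\tilde\cA_k$ with probability one.} For a unitary $u\in\cA_k$, consider the unitary $\tilde u\equiv\beta(\Gamma(u))\otimes u^{\otimes m}\in\tilde\cA_k$. Then
\begin{align}
\tilde uV_1&=\sum_{i=0}^m\left(\iota\left(\Gamma(u)\otimes u^{\otimes m}\right)\sqrt{E_i}\,J\right)\otimes\ket{\mathbf i}\\
&=\sum_{i=0}^m\left(\iota\sqrt{E_i}\left(\Gamma(u)\otimes u^{\otimes m}\right)J\right)\otimes\ket{\mathbf i}\\
&=V_1u .
\end{align}
The first equality follows from (\ref{eq:split}), the second from covariance, and the third from (\ref{eq:J-covariant}). The claim now follows from the third part of Lemma~\ref{lem:rules}.

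\medskip\noindent\emph{Step 4: The remaining stages.}
Apply the induction hypothesis to the sets $S_2,\ldots,S_N$ and the algebras $\tilde\cA_2,\ldots,\tilde\cA_N$, with $\varepsilon/2$ in place of $\varepsilon$. This gives a code $\tilde V:\tilde H\rightarrow\tilde A_1\otimes\cdots\otimes\tilde A_n$ with recovery probabilities $\tilde q_k\geq1-\varepsilon/2$. Our code is
\begin{equation}
V\equiv\left(I_{KZ}\otimes\tilde V\right)V_1 .
\end{equation}
The carrier $A_j$ consists of $\tilde A_j$, together with $Z_j$ if $j\in S_1$. We also add $K$ to one of the carriers of $S_1$.

It remains to combine Step 3 with the first two parts of Lemma~\ref{lem:rules}. The set $S_1$ holds $K$ and $Z$, on which $\tilde V$ does not act, so that $q_1=1$. If $k$ is near, then $S_k$ holds $\tilde A_{S_k}$ and one of the systems $Z_j$, so that $q_k=s\tilde q_k\geq(1-\varepsilon/2)^2\geq1-\varepsilon$. If $k$ is far, then $q_k=\tilde q_k$. Finally, if $k\geq2$ and $S_k$ is disjoint from all earlier sets, then $k$ is far and $\tilde q_k=1$ by induction, so that $q_k=1$.
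\end{proof}

\begin{remark}
By (\ref{eq:s-bound}), it suffices to take $m$ polynomial in $D$ and $1/\varepsilon$. One stage then replaces the logical dimension $D$ by at most $D^{2m+1}$. The resulting bound on the carrier dimension is a tower of exponentials whose height is linear in $N$.
\end{remark}

\section{Application to secret sharing and to the erasure channel}
\label{sec:applications}

\subsection{Secret sharing for algebras}

Theorem~\ref{thm:main} ensures that each set obtains at least its algebra. We can also arrange that it obtains almost nothing else. For an algebra $\cA$, let
\begin{equation}
\mathcal T_\cA(\rho)\equiv\int u\rho u^\dagger\,du ,
\end{equation}
where the integral is over the Haar measure on the unitary group of $\cA'$. This channel retains exactly the expectation values of the elements of $\cA$.

\begin{corollary}\label{cor:sharing}
For each nonempty $S\subseteq[n]$, let $\cA_S$ be an algebra on a finite-dimensional space $H$. Suppose that $\cA_T\subseteq\cA_S$ whenever $T\subseteq S$, and that (\ref{eq:locality-intro}) holds. Then for every $\varepsilon>0$ there is a code on finite-dimensional carriers $A_0,A_1,\ldots,A_n$, of which $A_0$ is discarded, with the following properties for every nonempty $S\subseteq[n]$. The algebra $\cA_S$ is recoverable from $S$ with probability at least $1-\varepsilon$, and the channel $\mathcal E_S$ from $H$ to $A_S$ satisfies
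\begin{equation}
\left\|\mathcal E_S-\mathcal E_S\circ\mathcal T_{\cA_S}\right\|_\diamond\leq2\varepsilon .
\end{equation}
\end{corollary}

\begin{proof}
Add to the family the sets $S^*\equiv\{0\}\cup([n]\setminus S)$, with the algebras $\cA_S'$. Any two of the new sets intersect. A set $T\subseteq[n]$ is disjoint from $S^*$ only if $T\subseteq S$, and then $\cA_T$ commutes with $\cA_S'$. So Theorem~\ref{thm:main} applies.

Let $\pi$, $P$, and $q$ belong to the recovery of $\cA_S'$ from $S^*$. Since $P$ acts on $A_{S^*}$, we can write $\mathcal E_S=\mathcal G+\mathcal H$, where $\mathcal G(\rho)\equiv\Tr_{S^*}\{PV\rho V^\dagger P\}$ and $\mathcal H$ is $1-q$ times a channel. For a unitary $u\in\cA_S'$, we have $PVu=\pi(u)V$ and $\pi(u)^\dagger\pi(u)=P$, which gives $\mathcal G(u\rho u^\dagger)=\mathcal G(\rho)$. Thus $\mathcal G\circ\mathcal T_{\cA_S}=\mathcal G$, and the remaining term contributes at most $2(1-q)\leq2\varepsilon$.
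\end{proof}

The two hypotheses of Corollary~\ref{cor:sharing} are the isotony and locality axioms of algebraic quantum field theory \cite{HK64}. When every algebra is trivial or full, they reduce to the monotonicity and no-cloning conditions of \cite{G00,S00}.

\subsection{The marginal problem for decoded states}

The performance of an erasure code depends only on what can be decoded from its marginals. Fix a collection $\mathcal S$ of nonempty subsets of $[n]$, a reference system $R$, and an output system $B_S$ for each $S\in\mathcal S$. Consider a family $(\omega_S)_{S\in\mathcal S}$, where $\omega_S$ is a state on $RB_S$.

We call the family \emph{attainable} if there are finite-dimensional carriers, a state $\phi$ on $RA_1\cdots A_n$, and channels $\mathcal D_S$ from $A_S$ to $B_S$, such that $\omega_S=\mathcal D_S(\phi_{RA_S})$ for all $S$. We say that it has a \emph{local model} if there are a finite-dimensional space $H$, a state $\phi$ on $RH$, and unital $*$-homomorphisms $\sigma_S:\cL(B_S)\rightarrow\cL(H)$, whose ranges commute for disjoint sets, such that
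\begin{equation}
\Tr\{\omega_S(x\otimes b)\}=\Tr\{\phi\,(x\otimes\sigma_S(b))\}\qquad\text{for all }x\in\cL(R),\ b\in\cL(B_S).
\end{equation}
The second notion makes no reference to carriers. It depends on $\mathcal S$ only through the list of its disjoint pairs.

\begin{theorem}\label{thm:marginal}
Every attainable family has a local model. Conversely, if $(\omega_S)$ has a local model, then for every $\varepsilon\in(0,1)$ and any states $\tau_S$ on $B_S$, the family
\begin{equation}
(1-\varepsilon)\,\omega_S+\varepsilon\,\phi_R\otimes\tau_S \label{eq:noisy-family}
\end{equation}
is attainable. In particular, the two sets of families have the same closure.
\end{theorem}

\begin{proof}
Given an attainable family, realize each $\mathcal D_S$ by a unitary $U_S$ on $A_S$ and an ancilla that contains $B_S$, using a separate ancilla for each $S$. Let $H$ consist of all carriers and ancillas, adjoin the initial states of the ancillas to $\phi$, and set $\sigma_S(b)\equiv U_S^\dagger\,b\,U_S$. For disjoint sets, these operators act on different tensor factors.

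Given a local model, apply Theorem~\ref{thm:main} to the ranges of the maps $\sigma_S$, and encode the system $H$ of $\phi$ with the resulting code $V$. Let $\eta_S\equiv(1-\varepsilon)/q_S\leq1$, and define the decoder through its adjoint
\begin{equation}
\mathcal D_S^\dagger(b)\equiv\eta_S\,\pi_S(\sigma_S(b))+\Tr\{\tau_Sb\}\,(I-\eta_SP_S),
\end{equation}
which is unital and completely positive. By (\ref{eq:heisenberg}), we have $V^\dagger\mathcal D_S^\dagger(b)V=(1-\varepsilon)\sigma_S(b)+\varepsilon\Tr\{\tau_Sb\}I$, and this gives (\ref{eq:noisy-family}).
\end{proof}

Now consider an erasure channel with arbitrary correlations, for which the set of surviving carriers is equal to $S\in\mathcal S$ with probability $\mu(S)$. An entanglement generation code of size $M$ consists of a state $\phi$ on $RA_1\cdots A_n$ and decoders $\mathcal D_S$, where $R$ and all $B_S$ have dimension $M$. Its fidelity is $\sum_S\mu(S)\Tr\{\Phi^M\mathcal D_S(\phi_{RA_S})\}$, where $\Phi^M$ is the projection onto the maximally entangled state of rank $M$. Let $F^\star(\mu,M)$ be the supremum of the fidelity over all codes and all finite carrier dimensions. Theorem~\ref{thm:marginal}, followed by an optimization over $\phi$, shows that
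\begin{equation}
F^\star(\mu,M)=\sup_{H,\,(\sigma_S)}\ \Big\|\sum_{S\in\mathcal S}\mu(S)\,(\id_R\otimes\sigma_S)(\Phi^M)\Big\| . \label{eq:fidelity}
\end{equation}
The supremum is over all unital $*$-homomorphisms of the $M\times M$ matrices into a common finite-dimensional $\cL(H)$, with ranges that commute for disjoint sets. Since the dimension of $H$ is not bounded, (\ref{eq:fidelity}) is a characterization and not an algorithm.

\begin{remark}
For the memoryless channel (\ref{eq:erasure}), large carriers only cost additional channel uses, as one can see with single-excitation codes similar to those in \cite{CAS26}. Encode a $D$-dimensional carrier into $L\geq D$ qubits by the isometry $f\ket x\equiv L^{-1/2}\sum_{y=1}^Le^{2\pi ixy/L}\ket{1_y}$, where only qubit $y$ is excited in $\ket{1_y}$. Let $\Pi$ project onto the excitations that survive. The random matrix $f^\dagger\Pi f$ has mean $(1-p)I$, and its entries have variance at most $1/L$. Suppose that the receiver inverts the polar isometry of $\Pi f$ if he finds an excitation, and declares an erasure otherwise. The resulting channel converges to the $D$-dimensional erasure channel with the same $p$ as $L\rightarrow\infty$. Thus all of our codes can be run over the qubit erasure channel, with arbitrarily small additional error, if the number of uses is unrestricted.
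\end{remark}

\subsection{An example in which random codes are not optimal}

We illustrate the above with a burst of erasures on a ring of five carriers, labeled modulo 5. The surviving set is one of the pairs $S_k\equiv\{2k,2k+1\}$, chosen uniformly, and $S_k$ is disjoint from $S_l$ exactly when $l=k\pm1$. We claim that, for every $M\geq2$,
\begin{equation}
F^\star(\mu,M)=\theta+\frac{1-\theta}M,\qquad\qquad\theta\equiv\frac{\cos(\pi/5)}{1+\cos(\pi/5)}=\frac1{\sqrt5}. \label{eq:pentagon}
\end{equation}

The upper bound is an argument of the type used in \cite{AS26,CAS26}. In (\ref{eq:fidelity}), let $\Pi_k\equiv(\id\otimes\sigma_{S_k})(\Phi^M)$. Commuting unital copies of a matrix algebra act on different tensor factors, and so $\|\Pi_k\Pi_{k+1}\|=1/M$ \cite[Lemma~10]{CAS26}. For a unit vector $\phi$, set $v_k\equiv\Pi_k\phi$, $\bar v\equiv\frac15\sum_kv_k$, and $F\equiv\frac15\sum_k\|v_k\|^2$. Then $\|\bar v\|\geq\langle\phi,\bar v\rangle=F$. The least eigenvalue of the normalized adjacency matrix of the five-cycle is $-c$, where $c\equiv\cos(\pi/5)$. Therefore
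\begin{equation}
\frac FM\geq\frac15\sum_k\operatorname{Re}\langle v_k,v_{k+1}\rangle\geq\|\bar v\|^2-c\left(F-\|\bar v\|^2\right)\geq(1+c)F^2-cF,
\end{equation}
which gives $F\leq(c+1/M)/(1+c)=\theta+(1-\theta)/M$.

For the lower bound, take unit vectors $h,g_0,\ldots,g_4\in\mathbb C^3$ with $\langle g_k|g_{k+1}\rangle=0$ and $|\langle h|g_k\rangle|^2=\theta$ \cite{L79}. On $\mathbb C^3\otimes\mathbb C^M$, let $\cA_k$ be spanned by the identity and the operators $\proj{g_k}\otimes b$. This family is local. Apply Theorem~\ref{thm:main}, and fix the state of the first factor to be $\ket h$. The homomorphism $b\mapsto\pi_k(\proj{g_k}\otimes b)$ shows that $S_k$ recovers the second factor exactly with probability $q_k\theta$. (In particular, the bound $\sqrt5$ of \cite{ALBSK26} on the sum of these five probabilities cannot be lowered.) By occasionally discarding the output, we make every probability equal to $\gamma\equiv(1-\varepsilon)\theta$.

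Now place $L$ independent copies of this code on the same five carriers. Whichever pair survives, the receiver sees $L$ uses of an $M$-dimensional memoryless erasure channel with transmission probability $\gamma\leq1/2$. By \cite[Theorem~1]{CAS26}, the optimal entanglement fidelity for sending an $M$-dimensional system over these uses tends to $\gamma+(1-\gamma)/M$ as $L\rightarrow\infty$. Letting $\varepsilon\rightarrow0$ proves (\ref{eq:pentagon}).

For comparison, choose a pure state $\phi$ from the Haar measure, with any carrier dimensions, and let $d_S\equiv\dim A_S$. The R\'enyi divergence bound used in \cite{WW14}, at order two, shows that the fidelity from $S$ is at most $(d_S\Tr\{\phi_{A_{S^c}}^2\}/M)^{1/2}$ for every decoder. The expected purity is
\begin{equation}
\mathbb E\Tr\{\phi_{A_{S^c}}^2\}=\frac{d_{S^c}+Md_S}{Md_Sd_{S^c}+1}\leq\frac1{Md_S}+\frac1{d_{S^c}},
\end{equation}
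so that the expected fidelity from $S$ is at most $\sqrt{2/M}$ whenever $d_S\leq d_{S^c}$. Two sets with $d_S>d_{S^c}$ cannot be disjoint, and hence at most two of the five pairs are of this kind. The expected fidelity is thus at most $2/5+\sqrt{2/M}$, which is below (\ref{eq:pentagon}) for large $M$.

\section{Conclusion}

We have shown that, for finite-dimensional logical systems and carriers of unrestricted finite dimension, any assignment of algebras to sets of carriers that respects locality is realized by an erasure code, up to a heralded failure of arbitrarily small probability. A fidelity bound for erasure codes must therefore either use the dimension of the carriers or hold for all finite-dimensional decoders that commute on disjoint sets.

The main open question concerns the size of the carriers. We do not know whether the tower in our construction can be replaced by a fixed number of exponentials. Even in the five-carrier example, we do not know whether a fidelity bounded away from $2/5$ from above is possible at a positive rate, that is, as $M\rightarrow\infty$ with carriers of $O(\log M)$ qubits. It would also be interesting to know which infinite-dimensional families of algebras can be approximated by codes. Some hypothesis is needed there, since commuting-operator correlations need not be limits of tensor-product correlations \cite{JNVWY20}.

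\appendix

\section{Implementing a unitary along its causal structure}

In this appendix, we apply Theorem~\ref{thm:main} to a multipartite unitary
\begin{equation}
U:X_1\otimes\cdots\otimes X_k\rightarrow Y_1\otimes\cdots\otimes Y_l ,
\end{equation}
where all factors have finite dimension at least two. We say that input $i$ \emph{influences} output $j$ if $\cL(X_i)$ does not commute with $U^\dagger\cL(Y_j)U$. Equivalently, an operation on $X_i$ can change the reduced state of $Y_j$. Let $\mathcal I$ be the set of such pairs $(i,j)$.

It is natural to ask whether $U$ can be carried out by a process in which nothing travels from $i$ to $j$ unless $(i,j)\in\mathcal I$. A single no-influence relation can always be made explicit in this way \cite{BGNP01,ESW02}. Lorenz and Barrett asked for circuit decompositions that display all such relations at once, and found them for several classes of unitaries \cite{LB21}. With shared entanglement, any unitary can be approximated using one round of messages from \emph{all} inputs to \emph{all} outputs \cite{V03,BK11}, and Dolev showed that an existing relativistic protocol can be rearranged so that only the causal relations between its inputs and outputs matter \cite{D19}. The following theorem assumes only the no-influence relations. It differs from the decompositions sought in \cite{LB21} in that it uses shared entanglement and allows a small probability of failure.

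\begin{theorem}\label{thm:causal}
For every such $U$ and every $\varepsilon>0$, there is a protocol of the following form. The senders share a finite-dimensional entangled state. Sender $i$ applies an isometry to $X_i$ and her share, and sends one quantum message to each receiver $j$ with $(i,j)\in\mathcal I$. Receiver $j$ acts on his messages, and either outputs $Y_j$ or aborts. With probability at least $1-\varepsilon$, independent of the input, no receiver aborts, and in that case the protocol implements $U$ exactly.
\end{theorem}

\begin{proof}
Take one carrier for each pair in $\mathcal I$. Let row $i$ be the set of carriers with first index $i$, and let column $j$ be the set of carriers with second index $j$. No row or column is empty, because the input algebras generate all operators, as do the output algebras, and a nontrivial algebra cannot commute with all operators. Assign $\cL(X_i)$ to row $i$ and $U^\dagger\cL(Y_j)U$ to column $j$. Different rows have commuting algebras, and so do different columns. Row $i$ is disjoint from column $j$ exactly when $(i,j)\notin\mathcal I$, and then their algebras commute by definition. We apply Theorem~\ref{thm:main}, listing the rows first, so that each row succeeds with probability one and each column with probability at least $1-\varepsilon/l$.

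A $*$-homomorphism of a full matrix algebra has the form $a\mapsto W(a\otimes I)W^\dagger$ for an isometry $W$. In this way the rows give isometries $W_i$ from $X_i\otimes K_i$ to the carriers of row $i$, for some spaces $K_i$. Since the rows partition the carriers, we can form $W\equiv\bigotimes_iW_i$. By (\ref{eq:carry}), we have $WW^\dagger V=V$ and $(a\otimes I)W^\dagger V=W^\dagger Va$ for all $a\in\cL(X_i)$ and all $i$. These algebras generate all operators on the input, so that $W^\dagger V=I\otimes\ket\chi$ for a unit vector $\ket\chi$ on $K_1\cdots K_k$. Hence
\begin{equation}
V=W\left(I\otimes\ket\chi\right). \label{eq:rows}
\end{equation}
Thus the senders can produce the encoded state from $\ket\chi$ by local isometries. Sender $i$ then sends carrier $(i,j)$ to receiver $j$.

In the same way, the columns give isometries $W'_j$ from $Y_j\otimes K'_j$ to the carriers of column $j$, with projections $P'_j=W'_jW_j'^\dagger$. Let $W'\equiv\bigotimes_jW'_j$. By (\ref{eq:carry}), we have $(b\otimes I)W'^\dagger V=W'^\dagger V\,U^\dagger bU$ for all $b\in\cL(Y_j)$ and all $j$. Hence
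\begin{equation}
W'^\dagger V=U\otimes\ket\xi \label{eq:columns}
\end{equation}
for some vector $\ket\xi$. Receiver $j$ measures $\{P'_j,I-P'_j\}$. On the first outcome he applies $W_j'^\dagger$ and discards $K'_j$, and on the second he aborts. By (\ref{eq:columns}), the protocol implements $U$ whenever nobody aborts. The probability of this event is $\langle\xi|\xi\rangle$, which is at least $1-\varepsilon$ by the union bound for the commuting projections $P'_j$.
\end{proof}

Finally, we show that the failure probability in Theorem~\ref{thm:main} is unavoidable. We include this only to show that the theorem is sharp. The argument is of the kind used by Eastin and Knill \cite{EK09}, and a related impossibility result for position verification appears in \cite{MA24}.

\begin{proposition}\label{prop:sharp}
Let $U$ be a two-qubit unitary. On a $2\times2$ grid of carriers, assign $\cL(X_i)$ to row $i$ and $U^\dagger\cL(Y_j)U$ to column $j$. This family is local, but for Haar-almost every $U$, no code with finite-dimensional carriers recovers all four algebras with probability one.
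\end{proposition}

\begin{proof}
The only disjoint pairs are the two rows and the two columns, so the family is local. If all four probabilities are equal to one, then the derivation of (\ref{eq:rows}) and (\ref{eq:columns}) gives isometries $W_i,W'_j$ and unit vectors $\chi,\xi$ such that
\begin{equation}
V=V'U,\qquad V\equiv(W_1\otimes W_2)(I\otimes\ket\chi),\qquad V'\equiv(W'_1\otimes W'_2)(I\otimes\ket\xi). \label{eq:exact}
\end{equation}
For each choice of all dimensions, the tuples $(U,W_i,W'_j,\chi,\xi)$ that satisfy (\ref{eq:exact}) form a real algebraic set. Such a set has finitely many connected components, and any two points of a component are joined by a continuous path that is differentiable at all but finitely many points \cite[Chapter~2]{BCR98}.

Differentiating $V=V'U$ along such a path and multiplying on the left by $V'^\dagger=UV^\dagger$, we find that
\begin{equation}
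\dot U=U\,(V^\dagger\dot V)-(V'^\dagger\dot V')\,U .
\end{equation}
Furthermore,
\begin{equation}
V^\dagger\dot V=\bra\chi W_1^\dagger\dot W_1\ket\chi+\bra\chi W_2^\dagger\dot W_2\ket\chi+\langle\chi|\dot\chi\rangle I
\end{equation}
is a sum of anti-Hermitian operators that each act on at most one qubit, and the same holds for $V'^\dagger\dot V'$. Therefore every smooth function of $U$ that is invariant under local unitaries on the inputs and outputs is constant along the path.

One such function is the purity of the reduced state on $X_1Y_1$ of the Choi state of $U$. Since there are countably many choices of dimensions, this function takes only countably many values on the unitaries for which (\ref{eq:exact}) has a solution. It is a polynomial in the real and imaginary parts of $U$, equal to $1$ at the identity and to $1/4$ at the swap. The unitary group is connected, so each level set has Haar measure zero, and this concludes the proof.
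\end{proof}

\end{document}
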